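\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{L1 Regression with Symmetric Noise Needs Only $d/\varepsilon$ Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(1+\eps)$-approximation to $\ell_1$ regression in $d$ dimensions costs about $d/\eps^2$ label queries, against $d/\eps$ for least squares. We show that the extra factor is the price of skew in the noise. Let the design and the noise magnitudes be arbitrary, and let the noise signs be random. Then $O(\frac d\eps\log\frac1\delta)$ nonadaptive queries suffice to come within a factor $1+\eps$ of the loss of the true coefficients, with probability $1-\delta$. This is optimal in all three parameters among nonadaptive algorithms, and $\Omega(d/\eps)$ queries are needed even with adaptivity. In the same model, minimizing a subsampled $\ell_1$ loss still requires $\Omega(d/\eps^2)$ labels. For arbitrary labels we define a skew $\kappa\in[0,1]$ and show that the query complexity is $\frac d\eps+\frac{d\kappa^2}{\eps^2}$, up to one logarithmic factor.
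\end{abstract}

\section{Introduction}
In active $\ell_1$ regression, a learner sees a matrix $X\in\R^{n\times d}$, pays for each entry of $y\in\R^n$ that it reads, and tries to make
\[
L(\beta)=\norm{X\beta-y}_1
\]
small. Parulekar, Parulekar and Price~\cite{PPP21}, and independently Chen and Derezi\'nski~\cite{CD21}, showed how to get within $1+\eps$ of the minimum using $O(\frac d{\eps^2}\log\frac d{\eps\delta})$ labels. They draw a sparse weight vector $s$ by Lewis weight sampling and return the empirical risk minimizer (ERM)
\begin{equation}\label{eq:erm}
\argmin_\beta\sum_i s_i\,|x_i^\top\beta-y_i|.
\end{equation}
They also showed that $\Omega(d/\eps^2)$ labels are necessary. Least squares needs only $\Theta(d/\eps)$~\cite{CP19}.

What is the second factor of $1/\eps$ paying for? The obvious suspects are that the $\ell_1$ loss has no curvature, and that outliers of any size can sit anywhere. But the hard instances of~\cite{PPP21} have a third feature: their labels are biased coins, so the noise is lopsided about its median. The standard examples of heavy-tailed noise are symmetric. We therefore keep the first two difficulties and remove the third.

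\begin{problem}[Active L1 regression with symmetric noise]\label{prob}
An adversary fixes $X\in\R^{n\times d}$, $\beta^*\in\R^d$ and magnitudes $|z_1|,\dots,|z_n|$. Each $z_i$ receives an independent uniform sign, and $y=X\beta^*+z$. The learner is told only $X$. It reads $m$ entries of $y$ and must output $\wh\beta$ such that, with probability $1-\delta$ over the signs and its own coins,
\[
\norm{X\wh\beta-y}_1\le(1+\eps)\norm{X\beta^*-y}_1 .
\]
\end{problem}

By conditioning on magnitudes, this covers independent symmetric noise with a different unknown law in every row. No density or moment is assumed. The loss may be flat on a large region around $\beta^*$, and it may have a kink at $\beta^*$. When the Lewis weights of $X$ are small, $L(\beta^*)$ is essentially $\min L$ (Remark~\ref{rem:opt}). Our main result is that this problem is as cheap as least squares.

\begin{theorem}[Informal]
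Problem~\ref{prob} can be solved with $O(\frac d\eps\log\frac1\delta)$ nonadaptive queries. At the cost of a further factor $O(\log\frac d{\eps\delta})$, the rows can be drawn by Lewis weights and the algorithm runs in polynomial time.
\end{theorem}

This bound is tight, and it cannot be reached by a better analysis of~\eqref{eq:erm}.

\begin{theorem}[Informal]
Every algorithm for Problem~\ref{prob} makes $\Omega(d/\eps)$ queries, and every nonadaptive one makes $\Omega(\frac d\eps\log\frac1\delta)$. The ERM needs $\Omega(d/\eps^2)$ queries for every choice of weights that does not depend on $y$.
\end{theorem}

The two rates are the ends of one scale. For arbitrary labels, define the \emph{skew} of the loss at a point $\beta^*$ by
\begin{equation}\label{eq:skew}
\kappa=\sup_{X\beta\ne0}\frac{|L(\beta^*+\beta)-L(\beta^*-\beta)|}{\norm{X\beta}_1}.
\end{equation}
At a minimizer, both losses lie between $L(\beta^*)$ and $L(\beta^*)+\norm{X\beta}_1$, so $\kappa\le1$.

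\begin{theorem}[Informal]
Let $y$ be arbitrary, and suppose that some minimizer of $L$ has skew at most $\kappa$. Then $O\big((\frac d\eps+\frac{d\kappa^2}{\eps^2})\log\frac d{\eps\delta}\big)$ Lewis weight samples suffice to get within $1+\eps$ of $\min L$, and $\Omega(\frac d\eps+\frac{d\kappa^2}{\eps^2})$ queries are necessary.
\end{theorem}

Taking $\kappa=1$ gives back the upper bound of~\cite{PPP21,CD21}. The estimator in this last theorem does not need to know $\kappa$, but we do not know how to compute it efficiently.

\subsection{Related Work}

\paragraph{Arbitrary labels:}
The best earlier bounds we know for Problem~\ref{prob} are those of~\cite{PPP21,CD21}, which give $O(d\log d/\eps^2)$ for constant $\delta$. Their key lemma says that a subsample estimates differences of losses, with error proportional to the distance between the two predictions. Our theorem on skew is built on that lemma.

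\paragraph{Curved losses:}
Chen and Price~\cite{CP19} obtained $O(d/\eps)$ for $\ell_2$. Musco, Musco, Woodruff and Yasuda~\cite{MMWY22} obtained $\widetilde O(d/\eps)$ for each fixed $1<p<2$. They use strong convexity to confine the solution to a ball of radius about $\sqrt\eps$, where accuracy $\sqrt\eps$ is enough. We multiply the same two factors, but must find the ball without any curvature. Derezi\'nski and Warmuth~\cite{DW17} reduced the error of least squares by averaging crude unbiased solutions, an idea that we also adapt.

\paragraph{Symmetric noise:}
The classical asymptotics of $\ell_1$ regression assume a positive noise density at the median~\cite{BK78}. Work on oblivious outliers~\cite{TJSO14,dNS21} bounds the parameter error for Gaussian or well-spread designs, when some fraction of the noise is small. Compton and Schramm~\cite{CS26} treat heteroskedastic regression with symmetric unimodal errors. Problem~\ref{prob} makes none of these assumptions. Trimmed means are a classical way to estimate a center of symmetry~\cite{Bic65}, as is minimizing empirical asymmetry~\cite{SN73}.

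\paragraph{Subspace embeddings:}
Lewis weight sampling preserves $\ell_1$ norms on a subspace using $O(d\log d)$ rows~\cite{Tal90,CP15}. Reis and Rothvoss~\cite{RR26} recently proved that $O(d)$ rows are enough. Their construction is not polynomial time. We use it only to remove the last logarithm, in a step that depends on $X$ alone.

\paragraph{Our approach.}
We solve about $1/\eps$ constant-factor problems on disjoint sets of rows. Their errors are independent and symmetric. Comparing their predictions one row at a time yields an ellipsoid of $\ell_1$ radius $O(\sqrt\eps\norm z_1)$ that nearly contains the true predictions. We then take about $1/\eps$ stochastic subgradient steps in this ellipsoid. Each subproblem and each step reads $O(d)$ labels.

\section{Preliminaries: Embeddings and Unbiased Samplers}
We write $X_U$ for the submatrix with rows in $U$, and $a\odot b$ for the entrywise product. The letters $C,C'$ denote absolute constants. Zero rows add the same amount to every loss, so we delete them.

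The $\ell_1$ Lewis weights of a matrix $A$ with rows $a_i$ solve $w_i^2=a_i^\top(\sum_j a_ja_j^\top/w_j)^{+}a_i$. They sum to the rank of $A$ and satisfy $|a_i^\top\beta|\le w_i\norm{A\beta}_1$. A \emph{Lewis sample} of size $N$ makes $N$ independent draws with probabilities $p_i\propto w_i$, and adds $1/(Np_i)$ to $s_i$ whenever row $i$ is drawn. Constant-factor approximations to the weights serve equally well and can be computed in polynomial time~\cite{CP15}. We call $s\ge0$ an \emph{$\eta$-embedding} for $A$ if $\norm{s\odot A\beta}_1=(1\pm\eta)\norm{A\beta}_1$ for all $\beta$.

\begin{theorem}[\cite{CP15}]\label{thm:cp}
For a matrix with $d$ columns, a Lewis sample of size $N\ge C\eta^{-2}d\log\frac d{\eta\delta}$ is an $\eta$-embedding with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\cite{RR26} Theorem 1]\label{thm:rr}
For $0<\eta\le1$, every matrix with $d$ columns has an $\eta$-embedding with $O(d/\eta^2)$ nonzero entries.
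\end{theorem}

Our main algorithm needs only constant distortion, provided that each row has the right weight on average.

\begin{definition}[Samplers]
An $(N,\tau)$-sampler for $A$ is a random vector $s\ge0$ such that $|\E s_i-1|\le\tau$ for each $i$, and such that every outcome satisfies
\begin{equation}\label{eq:sampler}
|\supp s|\le N\qquad\text{and}\qquad\tfrac13\norm{A\beta}_1\le\norm{s\odot A\beta}_1\le3\norm{A\beta}_1\quad\text{for all }\beta.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:sampler}
Let $A$ have $d$ columns and no zero row.
\begin{enumerate}
\item[(a)] $A$ has an $(O(d),0)$-sampler.
\item[(b)] Let $0<\tau\le\frac12$ and $N\ge Cd\log\frac d\tau$. A Lewis sample of size $N$ satisfies~\eqref{eq:sampler} with probability at least $1-\tau$. Conditioned on this event, it is an $(N,\tau)$-sampler.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lemmas}.

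\begin{remark}\label{rem:opt}
Let $\sigma$ be the vector of noise signs. We have $|v_i-z_i|\ge|z_i|-\sigma_iv_i$ for all $v$, and every optimal prediction is within $2\norm z_1$ of $X\beta^*$. Hence
\[
L(\beta^*)-\min L\le2\norm z_1\max_{\norm{X\beta}_1=1}\ip{\sigma}{X\beta}.
\]
The maximum has expectation $O(\sqrt{\max_iw_i\cdot\log 2d})$; see~\cite{Tal90} or~\cite[Lemma C.1]{PPP21}. So if all Lewis weights are at most $\eps^2/\log 2d$, a solution to Problem~\ref{prob} is within $1+O(\eps)$ of $\min L$ with probability $0.99-\delta$. Repeating each row enough times ensures this condition, so the case of a known distribution over rows with fresh labels is included.
\end{remark}

\section{Proof Overview}\label{sec:overview}

\begin{theorem}\label{thm:main}
Let $0<\eps,\delta\le\frac12$. For every $X$, a nonadaptive algorithm solves Problem~\ref{prob} with $O(\frac d\eps\log\frac1\delta)$ queries. A nonadaptive polynomial-time algorithm solves it with $O(\frac d\eps\log\frac1\delta\log\frac d{\eps\delta})$ queries.
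\end{theorem}

\paragraph{One dimension.}
Suppose that we estimate a single number, and that the noise is $0$ with probability $\alpha$ and $\pm1$ otherwise. An estimate at distance $t\le1$ has excess loss $\alpha t$, a slope times a distance. The sample median controls only the slope: when $\alpha\approx1/\sqrt m$, it often has $t=1$. The sample mean controls only the distance: it has $t\approx1/\sqrt m$ even when $\alpha=\frac12$. To reach excess loss $1/m$ we must control both.

In higher dimensions there are three obstacles. The noise level differs between directions and is unknown. Averaging independent symmetric vectors need not shrink their $\ell_1$ norm, since their supports may be disjoint. Finally, the usual bounds for optimizing over an $\ell_1$ ball lose a factor $\log d$. Working one row at a time deals with the first two, and produces an ellipsoid, which deals with the third.

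Set $\Lambda=\ln(8/\delta)$, $k=\lceil C'\Lambda/\eps\rceil$ and $T=10k$, with $C'$ large. All samplers below are $(N,\tau)$-samplers with $\tau\le\eps/10$.

\paragraph{Phase 1: locating the center.}
Let $U_0=[n]$. For $j=1,\dots,T$:
\begin{enumerate}
\item Draw $s^j$ from a sampler for $X_{U_{j-1}}$, read the labels in its support, and put $U_j=U_{j-1}\setminus\supp s^j$.
\item Minimize $\sum_is_i^j|f_i-y_i|$ over $f$ in the column space of $X_{U_{j-1}}$. By~\eqref{eq:sampler} the minimizers form a bounded polytope. Let $f^j$ be the midpoint of its lexicographically first and last points.
\end{enumerate}
If the rows run out, all labels are known and we return an exact minimizer. Otherwise let $U=U_T$. For each $i\in U$, sort the predictions $f_i^1,\dots,f_i^T$ as $f_{i,(1)}\le\dots\le f_{i,(10k)}$, and compute a trimmed mean and a spread:
\begin{equation}\label{eq:ch}
c_i=\frac1{2k}\sum_{r=4k+1}^{6k}f_{i,(r)},\qquad h_i=f_{i,(9k)}-f_{i,(k+1)}.
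\end{equation}
With $H=\sum_{i\in U}h_i$ and $\rho=5\Lambda/k$, define the ellipsoid
\[
\cB=\{c+Dq:\norm q_2\le1\}\subset\R^U,\qquad D=\operatorname{diag}\big(\sqrt{\rho Hh_i}\big).
\]

\paragraph{Phase 2: descending inside the ellipsoid.}
The part of the loss on rows already read, $F(\beta)=\sum_{i\notin U}|x_i^\top\beta-y_i|$, is now known. Fix a sampler for $X_U$. Let $q_1=0$ and $M=6\sqrt\rho\,H$. For $t=1,\dots,T$:
\begin{enumerate}
\item Put $g_t=c+Dq_t$, and find $\beta_t\in\argmin_\beta F(\beta)+3\norm{g_t-X_U\beta}_1$. The optimality conditions give $u_t\in[-3,3]^U$ with
\begin{equation}\label{eq:dual}
X_U^\top u_t\in\partial F(\beta_t),\qquad\ip{u_t}{g_t-X_U\beta_t}=3\norm{g_t-X_U\beta_t}_1.
\end{equation}
\item Draw a fresh $s$ from the sampler, read its labels, and put $\xi_t=s\odot\sign(X_U\beta_t-y_U)$.
\item Find $v_t\in[-3,3]^U$ with $X_U^\top v_t=X_U^\top\xi_t$. It exists by the Hahn--Banach theorem, because $|\ip{\xi_t}{X_U\beta}|\le3\norm{X_U\beta}_1$ for all $\beta$.
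\item Let $q_{t+1}$ be the projection of $q_t-D(u_t+v_t)/(M\sqrt T)$ onto the Euclidean unit ball. If $H=0$, keep $q_{t+1}=0$.
\end{enumerate}
The output is $\wh\beta=\frac1T\sum_t\beta_t$.

Step 3 replaces a sparse subgradient by a bounded one that acts in the same way on the column space. Step 4 is online gradient descent~\cite{Zin03}. The distance penalty in step 1, which lets $g_t$ leave the column space, is in the spirit of~\cite{CO18}.

\paragraph{Skewed labels.}
Without exact symmetry the solutions of Phase 1 may be biased. We then look directly for the point about which the sampled loss is most nearly even.

\begin{theorem}\label{thm:skew}
Let $0<\eta\le\frac18$ and $m\ge C\eta^{-2}d\log\frac d{\eta\delta}$. There is an estimator that uses only $X$, $\eta$ and a labeled Lewis sample of size $m$, with the following guarantee. For every $y$ and every $\beta^*$ with skew $\kappa\le1$, with probability at least $1-\delta$,
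\[
L(\wh\beta)\le\big(1+32\eta(\kappa+2\eta)\big)L(\beta^*).
\]
\end{theorem}
For a factor $1+\eps$, take $\eta$ to be a small constant times $\min(\sqrt\eps,\eps/\kappa)$. The proof is in Appendix~\ref{app:skew}.

\subsection{Lower Bounds}
As in~\cite{PPP21}, the matrix consists of many copies of each standard basis vector, and the learner must find the biases of $d$ coins. We multiply each coin by an independent geometric magnitude. The magnitude reveals nothing about the bias, but at the right scale it makes the label exactly symmetric about its median. Smaller scales trade skew against difficulty.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, let $\delta\le\frac1{100}$, and let $\eps$ be at most a small absolute constant. The following hold for the matrix above when $n$ is large enough.
\begin{enumerate}
\item[(a)] Solving Problem~\ref{prob} takes $\Omega(d/\eps)$ queries, and $\Omega(\frac d\eps\log\frac1\delta)$ if the queries are nonadaptive.
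\item[(b)] Let $0<\kappa\le1$. Getting within $1+\eps$ of $\min L$ with probability $1-\delta$, for all $y$ that have a minimizer of skew at most $\kappa$, takes $\Omega(\frac d\eps+\frac{d\kappa^2}{\eps^2})$ queries.
\item[(c)] If the ERM~\eqref{eq:erm} solves Problem~\ref{prob} with $m$-sparse weights $s\ge0$ drawn independently of $y$, then $m=\Omega(d/\eps^2)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\section{Proof of Theorem~\ref{thm:main}}
Write $Z=\norm z_1$ and $f^*=X_U\beta^*$. There is one lemma for each phase. Only the first uses symmetry.

\begin{lemma}\label{lem:locate}
With probability at least $1-6e^{-\Lambda}$, we have $H\le CZ$, and some $g^\circ\in\cB$ satisfies $\norm{g^\circ-f^*}_1\le CZ/k$.
\end{lemma}

Let $\bar s$ be the mean of the Phase 2 sampler, and let $\bar L(\beta)=F(\beta)+\sum_{i\in U}\bar s_i|x_i^\top\beta-y_i|$.

\begin{lemma}\label{lem:descend}
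Fix $y$, the outcome of Phase 1, and $g^\circ\in\cB$. With probability at least $1-e^{-\Lambda}$,
\[
\bar L(\wh\beta)-\bar L(\beta^*)\le17H\Lambda/k+6\norm{g^\circ-f^*}_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C'$ large, the two lemmas give $\bar L(\wh\beta)\le\bar L(\beta^*)+\eps Z/2$ with probability at least $1-7\delta/8$. Since $\bar L=(1\pm\tau)L$ and $L(\beta^*)=Z$,
\[
L(\wh\beta)\le\frac{1+\tau+\eps/2}{1-\tau}\,Z\le(1+\eps)Z.
\]
The algorithm reads at most $2TN$ labels. No sample depends on a label, so all can be drawn in advance. Lemma~\ref{lem:sampler}(a) allows $N=O(d)$ and $\tau=0$, which proves the first claim.

For the second claim, use Lemma~\ref{lem:sampler}(b) with $\tau=\delta/(16T)$, so that $N=O(d\log\frac d{\eps\delta})$. Omitting the conditioning from all $2T$ samples changes their joint law by at most $\delta/8$ in total variation. What remains is sorting, Euclidean projection and $O(Td)$ linear programs, plus $O(Tn)$ more for the lexicographic tie-breaking. If a program has no solution, the algorithm gives up.
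\end{proof}

\subsection{Proof of Lemma~\ref{lem:locate}}
We begin with a single row. The error of the trimmed mean is controlled by the observed spread, whatever the magnitudes are.

\begin{lemma}\label{lem:row}
Fix reals $t_1,\dots,t_{10k}$. Among their absolute values, let $a$ be the $(k+1)$th largest and $b$ the $5k$th largest. Compute $c$ and $h$ as in~\eqref{eq:ch} from $\omega_1t_1,\dots,\omega_{10k}t_{10k}$, where the $\omega_j$ are independent uniform signs. Then $|c|\le a$ and $h\le2a$ always. Moreover, there are an event $\cE$ and a random variable $c'$ such that:
\begin{enumerate}
\item[(i)] $\Pr[\cE]\ge1-2e^{-0.9k}$, and on $\cE$ we have $h\ge2b$ and $c=c'$;
\item[(ii)] $c'=0$ if $b=0$, and otherwise $\E\exp\big(kc'^2/(10b^2)\big)\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $t_1\ge\dots\ge t_{10k}\ge0$. At most $k$ values lie outside $[-a,a]$, so the order statistics of ranks $k+1$ to $9k$ lie inside it. This gives $|c|\le a$ and $h\le2a$.

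Let $\cE$ be the event that each sign occurs more than $k$ times among $\omega_1,\dots,\omega_{5k}$. Hoeffding's inequality gives the bound on its probability. On $\cE$, more than $k$ values are at least $b$ and more than $k$ are at most $-b$, so $h\ge2b$. Also, fewer than $4k$ values exceed $b$ and fewer than $4k$ are below $-b$. So $c$ equals the trimmed mean $c'$ of the values clipped to $[-b,b]$.

The variable $c'$ is an odd function of $\omega$, so it has mean zero. Raising one value moves every order statistic upward, and the movements sum to the amount raised. Hence flipping one sign changes $c'$ by at most $b/k$. McDiarmid's inequality gives $\Pr[|c'|>u]\le2\exp(-ku^2/(5b^2))$, and integrating this tail gives (ii).
\end{proof}

\paragraph{Bounding the crude solutions.}
Let $e^j=f^j-X_{U_{j-1}}\beta^*$, and let $\Delta^j$ be its restriction to $U$. By~\eqref{eq:sampler}, the triangle inequality and the optimality of $f^j$,
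\[
\norm{\Delta^j}_1\le\norm{e^j}_1\le3\norm{s^j\odot e^j}_1\le6\sum_is_i^j|z_i|.
\]
Call $j$ \emph{wild} if the last sum exceeds $2000Z$. This depends only on the samples, since the magnitudes are fixed. Given the earlier samples, $j$ is wild with probability at most $10^{-3}$ by Markov's inequality. So the number $W$ of wild indices satisfies $\E2^W\le e^{k/100}$, and $\Pr[W>k/2]\le e^{-k/3}\le e^{-\Lambda}$. From now on, fix samples with $W\le k/2$.

\paragraph{Introducing signs.}
Our rule for choosing a minimizer commutes with translation by the column space and with negation. So $\Delta^j$ is an odd function of the noise on $\supp s^j$. These supports are disjoint, so the vectors $\Delta^j$ are independent and symmetric. We may therefore replace them by $\omega_j\Delta^j$, with fresh uniform signs $\omega_j$, and condition on the $\Delta^j$.

Apply Lemma~\ref{lem:row} to $\Delta_i^1,\dots,\Delta_i^T$ for each $i\in U$. Its trimmed mean is $c_i-f_i^*$ and its spread is $h_i$. Denote the other quantities by $a_i,b_i,c_i',\cE_i$, and put $A=\sum_ia_i$ and $B=\sum_ib_i$. For each $i$, at least $k/2$ indices $j$ that are not wild have $|\Delta_i^j|\ge a_i$. Hence
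\[
A\le\frac2k\sum_{j\text{ not wild}}\norm{\Delta^j}_1=O(Z),\qquad H\le2A=O(Z).
\]

\paragraph{Summing over rows.}
The rows are dependent, but we need only Markov's and Jensen's inequalities. Call $i$ \emph{good} if $\cE_i$ holds and \emph{bad} otherwise. Except with probability $(4+2k)e^{-0.9k}\le2e^{-\Lambda}$,
\[
\sum_{i\text{ bad}}b_i\le B/2\qquad\text{and}\qquad\sum_{i\text{ bad}}a_i\le A/k .
\]
The first inequality implies $H\ge\sum_{i\text{ good}}2b_i\ge B$. Next, if $B>0$, Jensen's inequality with weights $b_i/B$ gives
\[
\E\exp\Big(\frac k{10B}\sum_{i:\,b_i>0}\frac{c_i'^2}{b_i}\Big)\le3 .
\]
So, except with probability $3e^{-\Lambda}$, the inner sum is at most $10B\Lambda/k=2\rho B$. This is trivially true if $B=0$.

Set $g_i^\circ=f_i^*$ for good rows and $g_i^\circ=c_i$ for bad rows. Then $\norm{g^\circ-f^*}_1\le\sum_{i\text{ bad}}a_i\le A/k$. The vectors $g^\circ$ and $c$ differ only on good rows with $b_i>0$, where $h_i\ge2b_i$ and $|g_i^\circ-c_i|=|c_i'|$. Summing over those rows,
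\[
\sum_i\frac{(g_i^\circ-c_i)^2}{h_i}\le\sum_{i:\,b_i>0}\frac{c_i'^2}{2b_i}\le\rho B\le\rho H .
\]
Thus $g^\circ\in\cB$. The failure probabilities add up to at most $6e^{-\Lambda}$.\qed

\subsection{Proof of Lemma~\ref{lem:descend}}
Put $f_t=X_U\beta_t$ and $\gamma_t=u_t+v_t\in[-6,6]^U$. By~\eqref{eq:dual} and the choice of $v_t$,
\begin{align*}
\ip{\gamma_t}{g_t-f_t}&=3\norm{g_t-f_t}_1+\ip{v_t}{g_t-f_t}\ge0,\\
\ip{u_t}{f_t-f^*}&\ge F(\beta_t)-F(\beta^*),\\
\ip{v_t}{f_t-f^*}&=\ip{\xi_t}{f_t-f^*}.
\end{align*}
Let $\E_t$ denote expectation given the first $t-1$ steps. Then $\E_t\xi_t$ is a subgradient of $f\mapsto\sum_{i\in U}\bar s_i|f_i-y_i|$ at $f_t$. Adding the three relations and applying $\E_t$ gives
\begin{equation}\label{eq:step}
\bar L(\beta_t)-\bar L(\beta^*)\le\E_t\ip{\gamma_t}{g_t-f^*}\le\E_t\ip{\gamma_t}{g_t-g^\circ}+6\norm{g^\circ-f^*}_1 .
\end{equation}
If $H=0$, then $g_t=g^\circ$ and the lemma follows by convexity. Otherwise write $g^\circ=c+Dq^\circ$ with $\norm{q^\circ}_2\le1$, and let
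\[
R_t=\ip{\gamma_t}{g_t-g^\circ}=\ip{D\gamma_t}{q_t-q^\circ}.
\]
We have $\norm{D\gamma_t}_2^2\le36\rho H\sum_ih_i=M^2$, with no dependence on the dimension. Projection does not increase the distance to $q^\circ$, so
\[
\norm{q_{t+1}-q^\circ}_2^2\le\norm{q_t-q^\circ}_2^2-\frac{2R_t}{M\sqrt T}+\frac1T .
\]
Summing gives $\sum_tR_t\le M\sqrt T$. Since $|R_t|\le2M$, the Azuma--Hoeffding inequality gives $\sum_t(\E_tR_t-R_t)\le2M\sqrt{2T\Lambda}$ with probability at least $1-e^{-\Lambda}$. In that case
\[
\frac1T\sum_t\E_tR_t\le4M\sqrt{\frac\Lambda T}=\frac{24}{\sqrt2}\cdot\frac{H\Lambda}k\le\frac{17H\Lambda}k .
\]
Now average~\eqref{eq:step} over $t$ and use the convexity of $\bar L$.\qed

\begin{thebibliography}{MMWY22}
\bibitem[Bic65]{Bic65} P.~Bickel. On some robust estimates of location. \emph{Ann. Math. Statist.}, 1965.
\bibitem[BK78]{BK78} G.~Bassett and R.~Koenker. Asymptotic theory of least absolute error regression. \emph{J. Amer. Statist. Assoc.}, 1978.
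\bibitem[CD21]{CD21} X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. \emph{COLT}, 2021.
\bibitem[CO18]{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[CP15]{CP15} M.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[CP19]{CP19} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem[CS26]{CS26} S.~Compton and T.~Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem[dNS21]{dNS21} T.~d'Orsi, G.~Novikov and D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
\bibitem[DW17]{DW17} M.~Derezi\'nski and M.~Warmuth. Unbiased estimates for linear regression via volume sampling. \emph{NeurIPS}, 2017.
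\bibitem[MMWY22]{MMWY22} C.~Musco, C.~Musco, D.~Woodruff and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. \emph{FOCS}, 2022.
\bibitem[PPP21]{PPP21} A.~Parulekar, A.~Parulekar and E.~Price. L1 regression with Lewis weights subsampling. \emph{APPROX/RANDOM}, 2021. Numbering follows arXiv:2105.09433.
\bibitem[RR26]{RR26} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
\bibitem[SN73]{SN73} E.~Schuster and J.~Narvarte. A new nonparametric estimator of the center of a symmetric distribution. \emph{Ann. Statist.}, 1973.
\bibitem[Tal90]{Tal90} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem[TJSO14]{TJSO14} E.~Tsakonas, J.~Jald\'en, N.~Sidiropoulos and B.~Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. \emph{IEEE Signal Process. Lett.}, 2014.
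\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:skew}}\label{app:skew}
Here $y$ and $\beta^*$ are arbitrary. Let $V$ be the column space of $X$, and put $f^*=X\beta^*$, $z=y-f^*$ and $Z=\norm z_1$. Let $s$ be the Lewis sample and $\wh L(f)=\norm{s\odot(f-y)}_1$. For $v\in V$, define
\[
G(v)=\norm{v-z}_1-Z,\qquad\wh G(v)=\wh L(f^*+v)-\wh L(f^*).
\]
The function $G$ is convex, $G(0)=0$, and $G(v)\ge\norm v_1-2Z$.

\begin{lemma}[after \cite{PPP21} Lemma 4.1]\label{lem:ppp}
If $m\ge C\eta^{-2}d\log\frac d{\eta\delta}$, then with probability at least $1-\delta$ we have $|\wh G(v)-G(v)|\le\eta\norm v_1$ for all $v\in V$.
\end{lemma}
Appendix~\ref{app:lemmas} explains how to obtain this form of the lemma. We assume that its conclusion holds. The estimator has two steps:
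\[
\tilde f\in\argmin_{f\in V}\ \sup_{v\in V\setminus\{0\}}\frac{|\wh L(f+v)-\wh L(f-v)|}{\norm v_1},
\qquad
X\wh\beta\in\argmin_{f\in V}\ \wh L(f)+\eta\norm{f-\tilde f}_1 .
\]

\paragraph{The first step finds the center.}
At $f^*$ the supremum is at most $\kappa+2\eta$. Let $f^*+\Delta$ be any point where it is at most $\kappa+2\eta$, and let $t=\norm\Delta_1$. Taking $v=\Delta$ gives
\[
2t-2Z\le G(2\Delta)\le(\kappa+2\eta)t+2\eta t\le\tfrac32t,
\]
so $t\le4Z$. The supremum is lower semicontinuous in $f$, so this also shows that $\tilde f$ exists.

Suppose $t>0$, and take $v=8Z\Delta/t$. By convexity, $G$ has slope at least $\frac12$ along the ray through $\Delta$ beyond distance $4Z$. Using this, then~\eqref{eq:skew}, and then Lemma~\ref{lem:ppp},
\begin{align*}
t&\le G(v+\Delta)-G(v-\Delta)\\
&\le G(\Delta+v)-G(\Delta-v)+8\kappa Z\\
&\le8(\kappa+2\eta)Z+16\eta Z+8\kappa Z .
\end{align*}
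Hence $\norm{\tilde f-f^*}_1\le16(\kappa+2\eta)Z$.

\paragraph{The second step gains a factor $\eta$.}
Let $\wh f=X\wh\beta$. Comparing its objective value with that of $f^*$ gives $\wh G(\wh f-f^*)\le\eta\norm{f^*-\tilde f}_1-\eta\norm{\wh f-\tilde f}_1$. By Lemma~\ref{lem:ppp} and the triangle inequality,
\[
L(\wh\beta)-L(\beta^*)=G(\wh f-f^*)\le2\eta\norm{f^*-\tilde f}_1\le32\eta(\kappa+2\eta)Z .
\]
This proves the theorem.\qed

\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
(a) Let $\mathcal S$ be the set of $s\ge0$ satisfying~\eqref{eq:sampler} with $N=Cd$. It is closed, and it is bounded because $A$ has no zero row. We must show that its convex hull contains the all-ones vector $\mathbf 1$. By the separation theorem, it suffices to find for each vector $q$ some $s\in\mathcal S$ with $\ip qs\ge\ip q{\mathbf 1}$.

Split the rows of $[A\ q]$ into those with $q_i\ge0$ and those with $q_i<0$. Apply Theorem~\ref{thm:rr} with $\eta=\frac12$ to each part. Multiply the weights of the first part by $2$ and those of the second by $\frac23$. Norms in the first part are then scaled by factors in $[1,3]$, and norms in the second by factors in $[\frac13,1]$. So the combined vector $s$ lies in $\mathcal S$. The same bounds, applied to the last column, give $\ip qs\ge\ip q{\mathbf 1}$.

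(b) Let $\mathcal G$ be the event~\eqref{eq:sampler}. By Theorem~\ref{thm:cp}, the sample is a $\frac14$-embedding with probability at least $1-\tau/2$. Each draw contributes at most $O(d/N)\norm{A\beta}_1\le\frac14\norm{A\beta}_1$ to $\norm{s\odot A\beta}_1$. So a $\frac14$-embedding still satisfies~\eqref{eq:sampler} after its first draw $i_1$ is replaced by any fixed row $i$. Thus $\Pr[\mathcal G]$ and $\Pr[\mathcal G\mid i_1=i]$ both lie in $[1-\tau/2,1]$. By symmetry among the draws, $\E[s_i\mid\mathcal G]=\Pr[\mathcal G\mid i_1=i]/\Pr[\mathcal G]$, which is within $\tau$ of $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ppp}]
Lemmas 4.2, 4.4 and 4.7 of~\cite{PPP21}, followed by Markov's inequality, give the claim on any one sphere $\norm v_1=r$. Their proofs do not use optimality of $\beta^*$. Since $G$ is not homogeneous, we supply the passage to all radii.

Let $\sigma_i=\pm1$ satisfy $z_i=\sigma_i|z_i|$. For $u\in V$ with $\norm u_1=1$,
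\[
\frac{G(ru)}r=\sum_i\Big(-\sigma_iu_i+2\big(\sigma_iu_i-|z_i|/r\big)_+\Big),
\]
and $\wh G(ru)/r$ is the same sum with weights $s_i$. Both are nondecreasing in $r$, and both converge uniformly in $u$ as $r\to0$ and as $r\to\infty$. By Fatou's lemma, the bound for one radius also holds for these two limits.

Since $|u_i|\le w_i$, the increase of $G(ru)/r$ between two radii is at most the decrease of
\[
\Psi(r)=2\sum_i\min(w_i,|z_i|/r).
\]
This function is continuous and monotone, with values in $[0,2d]$. Choose $O(d/\eta)$ radii, including $0$ and $\infty$, so that $\Psi$ changes by at most $\eta/2$ between neighbors. Apply the bound with accuracy $\eta/2$ at each of them and take a union bound. Monotonicity in $r$ then gives accuracy $\eta$ at every radius.
\end{proof}

\section{Lower Bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}. The $j$th \emph{block} of $X$ consists of $n/d$ copies of the $j$th basis vector. Terms $o(1)$ tend to zero as $n\to\infty$ with the other parameters fixed.

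\paragraph{The instances.}
Let $0<\lambda\le1$ and $0<\alpha\le\alpha_0$, where $\alpha_0=\tanh(\lambda/2)\in[\lambda/3,\lambda/2]$. Draw $\theta\in\{\pm1\}^d$ uniformly. The labels in block $j$ are independent copies of
\[
Y=S\big(\tfrac12+J\big),
\]
where $S=\pm1$ has mean $\alpha\theta_j$, and independently $\Pr[J=r]=(1-e^{-\lambda})e^{-\lambda r}$ for $r=0,1,\dots$.

Since $1-e^{-\lambda}\ge\alpha$, the probabilities of $Y<\theta_j/2$ and of $Y>\theta_j/2$ are both below $\frac12$. Also $\E|Y-\theta_j/2|\le1+\E J\le2/\lambda$. If $\alpha=\alpha_0$, then $(1+\alpha)/(1-\alpha)=e^\lambda$, and so $\Pr[Y=\theta_j/2+r]$ is proportional to $e^{-\lambda|r|}$ for $r\in\mathbb Z$. In that case the noise is symmetric about $\beta^*=\theta/2$, and we have a mixture of instances of Problem~\ref{prob}.

By the law of large numbers, the following hold with probability $1-o(1)$.
\begin{itemize}
\item $\beta^*=\theta/2$ minimizes $L$, and $L(\beta^*)\le3n/\lambda$.
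\item In each block the average of $\theta_jS$ is at least $\alpha/2$. Call block $j$ \emph{wrong} if $\theta_j\wh\beta_j\le0$. A wrong block then adds at least $\alpha n/(4d)$ to the loss.
\item The skew at $\beta^*$ is at most $2(\alpha_0-\alpha)+o(1)\le\lambda+o(1)$. Indeed, the residuals in a block are within total variation distance $(\alpha_0-\alpha)/2+o(1)$ of a symmetric law, and $z\mapsto|v-z|-|v+z|$ is odd and bounded by $2|v|$.
\end{itemize}

\paragraph{Adaptive algorithms.}
Flipping $\theta_j$ changes the law of a label in block $j$ by Kullback--Leibler divergence $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. By the chain rule, it changes the law of the transcript by at most $3\alpha^2\E_\theta m_j$, where $m_j$ counts the queries to block $j$. Apply Pinsker's inequality, and average over $\theta$ and $j$ using Jensen's inequality. The expected fraction of wrong blocks is at least
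\[
\frac12\Big(1-\sqrt{\frac{3\alpha^2m}{2d}}\Big),
\]
which is at least $0.4$ when $m\le d/(40\alpha^2)$. Then, with probability at least $0.2-o(1)$, a quarter of the blocks are wrong and $L(\wh\beta)\ge(1+\alpha\lambda/48)L(\beta^*)$.

Taking $\lambda=13\sqrt\eps$ and $\alpha=\alpha_0$ makes $\alpha\lambda/48>\eps$. This proves the first bound in (a). It also proves (b) for $\kappa\le26\sqrt\eps$, since the skew is $o(1)$. For larger $\kappa$, take $\lambda=\kappa/2$ and $\alpha=50\eps/\lambda\le\lambda/3$. The skew is at most $\kappa$, and $m>d/(40\alpha^2)=\Omega(d\kappa^2/\eps^2)$ is necessary. This completes (b).

\paragraph{Nonadaptive algorithms.}
Keep $\lambda=13\sqrt\eps$ and $\alpha=\alpha_0$. Use the labels above in one uniformly random block, and set all other labels to zero. With probability at least $\frac12$, that block receives at most $2m/d$ queries. By the Bretagnolle--Huber inequality, it is then wrong with probability at least $\frac14e^{-6\alpha^2m/d}$. Outside an event of probability $o(1)$, being wrong costs a factor of at least $1+\alpha\lambda/12>1+\eps$. So $\delta\ge\frac18e^{-6\alpha^2m/d}-o(1)$, which completes (a).

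\paragraph{The empirical minimizer.}
Let $\alpha=65\eps\le\frac12$. Draw $\beta^*\in\{\pm1\}^d$ uniformly. Let each $z_i$ independently be $0$ with probability $\alpha$ and a uniform sign otherwise. Fix the weights $s$, and suppose $2m/d\le(48\alpha)^{-2}$. At least half of the blocks contain at most $2m/d$ weighted rows. We claim that each such block has $|\wh\beta_j-\beta_j^*|\ge1$ with probability at least $\frac18$.

If the block has no weighted row, then $\wh\beta_j$ is independent of $\beta_j^*$ and the claim is clear. Otherwise, with sums over the block, let
\[
P=\sum_is_iz_i,\qquad Q=\sum_{i:\,z_i=0}s_i,\qquad\nu^2=\sum_is_i^2 .
\]
We have $\E P^2\ge\nu^2/2$ and $\E P^4\le3(\E P^2)^2$. The Paley--Zygmund inequality gives $|P|\ge\nu/3$ with probability at least $\frac3{16}$. On the other hand $\E Q\le\alpha\nu\sqrt{2m/d}\le\nu/48$, so $Q\ge\nu/3$ with probability at most $\frac1{16}$. When $|P|>Q$, one of the values $\beta_j^*\pm1$ carries more than half of the weight, and it is the unique minimizer. This proves the claim.

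The expected fraction of blocks with $|\wh\beta_j-\beta_j^*|\ge1$ is thus at least $\frac1{16}$, so the fraction is at least $\frac1{32}$ with probability at least $\frac1{32}$. With probability $1-o(1)$, $\beta^*$ minimizes $L$ and each such block adds at least $\alpha n/(2d)$ to the loss. Since $L(\beta^*)\le n$, the ERM loses a factor of at least $1+\alpha/64>1+\eps$ with probability more than $\frac1{100}$. This proves (c).\qed

\end{document}
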